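# Optimal Sketch Sizes for Weighted Dominance Norms Over Multiple Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $S$ non-negative signals on a common domain, multiply each by a weight, and form their pointwise maximum. Max-stable sketches with $O(S/\epsilon^2)$ registers give the $\ell_\alpha$-norm of this maximum within a factor $1\pm\epsilon$, for all weights at once. We ask how much smaller a summary can be when it may depend on the data.

For every fixed $S\ge2$, the optimal size is $\Theta(\epsilon^{-1+1/S})$, with no logarithmic factors. This holds for the number of registers and, for signals of unit norm, for the number of bits. A deterministic one-pass algorithm needs only this many real counters, provided that the $S$ values of each item arrive together.

When $S$ grows, the exponent 2 can be lowered by a constant if and only if $S=O(\log 1/\epsilon)$. Once $S/\log(1/\epsilon)\to\infty$, every summary needs $S^2\epsilon^{-2+o(1)}$ bits, and the max-stable sketch attains this bound.

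## 1 Introduction

Suppose that a network operator has recorded the traffic of every source address during $S$ measurement periods. The max-dominance norm [8] of these records is the load that the network would carry if all sources peaked together. For planning, the operator also wants this number after each period has been scaled by a forecast factor or left out. The factors are unknown when the records are summarized, so one summary has to serve all of them.

Formally, let $f=(f_1,\dots,f_S)$ be signals $f_s:[N]\to[0,\infty)$, and fix $\alpha>0$. Weights $a\in[0,\infty)^S$ define the dominant signal $f_a=\max_s a_sf_s$ and the quantity

$$H_f(a)=\|f_a\|_{\ell_\alpha}^\alpha=\sum_i\max_s\,(a_sf_s(i))^\alpha .$$

A function $\widehat H$ is *$\epsilon$-accurate* for $f$ if $|\widehat H(a)-H_f(a)|\le\epsilon H_f(a)$ for every $a$. We use two measures of size, both in the worst case over $N$ and $f$.

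- **Registers.** $K(S,\epsilon)$ is the least $K$ such that every $f$ has an $\epsilon$-accurate function $H_g$, where $g_1,\dots,g_S$ are non-negative signals on $[K]$. We call the elements of $[K]$ registers.
- **Bits.** $B(S,\epsilon)$ is the binary logarithm of the length of the shortest list of functions that contains an $\epsilon$-accurate one for every $f$ whose signals have unit norm. The functions are arbitrary. For other signals, the $S$ norms are stored separately.

Raising signals and weights to the power $\alpha$ shows that neither measure depends on $\alpha$, so we take $\alpha=1$ in the proofs. Asking for the norm instead of its $\alpha$-th power changes $\epsilon$ by a constant factor.

Stoev, Hadjieleftheriou, Kollios and Taqqu [25] summarize a signal by the max-stable sketch

$$E_j(f_s)=\max_i f_s(i)Z_j(i),\qquad 1\le j\le K,$$

where the $Z_j(i)$ are independent standard $\alpha$-Fréchet variables. They show that their median estimator needs order $\epsilon^{-2}$ registers. Since $E_j(f_a)=\max_s a_sE_j(f_s)$, the sketches of the individual signals also answer weighted queries. We determine how far the exponent 2 can be lowered.

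For fixed $S\ge2$ we prove

$$K(S,\epsilon)=\Theta(\epsilon^{-1+1/S}),\qquad B(S,\epsilon)=\Theta(\epsilon^{-1+1/S}),$$

with constants depending on $S$ (Corollary 1). Three signals, for example, need $\Theta(\epsilon^{-2/3})$ registers. The optimal sketch is a reweighted subset of the items. The same result gives the optimal rate for approximating a multivariate max-stable law by a max-linear model (Corollary 2).

For growing $S$, the answer changes at $S\asymp\ln(1/\epsilon)$ (Theorem 5):

| Number of signals | $B(S,\epsilon)$ |
|---|---|
| fixed $S\ge 2$ | $\Theta(\epsilon^{-1+1/S})$ |
| $S\to\infty$, $S=o(\ln 1/\epsilon)$ | $\epsilon^{-1+o(1)}$ |
| $S\sim c\ln(1/\epsilon)$ | exponent bounded away from both 1 and 2 |
| $S/\ln(1/\epsilon)\to\infty$ | $S^2\epsilon^{-2+o(1)}$ |

We do not determine the exact exponent in the third row.

These results concern the size of the finished summary. If tuples $(i,f_s(i))$ arrive in arbitrary order, as in [25], the working memory must be $\Omega(\epsilon^{-2})$ bits for large $N$, because the problem contains distinct counting [26]. Our one-pass algorithm (Theorem 2) therefore assumes that the values of each item arrive together. The lower bounds hold however the summary is produced.

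## 2 Related Work

The closest results concern the linear analogue, in which $\max_s a_sf_s(i)$ is replaced by $|\sum_s a_sf_s(i)|$. This is the approximation of zonoids by zonotopes. In fixed dimension $S$, the optimal number of summands is $\Theta(\epsilon^{-2(S-1)/(S+2)})$, by work of Bourgain, Lindenstrauss and Milman [4], Matoušek [19] and Siegel [24]. Li, Lin and Woodruff [15] and Li [14] treat $\ell_p$ versions. A maximum of two numbers can be written with an absolute value, so our register bound for $S=2$ is the classical planar one. For $S\ge3$ the exponents differ. Afshani and Schwiegelshohn [1] obtain our exponent, up to logarithms, for a different problem: sums of Euclidean distances in dimension $S-1$.

Molchanov [21] studies the convex bodies with support functions $H_f$ under the name max-zonoids. Fougères, Mercadier and Nolan [11] study the approximation of max-stable laws by simpler classes, including discrete spectral measures.

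Two general tools bound $K(S,\epsilon)$ from above. Sparsification of sums of norms [13] gives $S\epsilon^{-2}$ up to logarithms. For fixed $S$, the discrepancy of boxes [2, 22] gives $\epsilon^{-1}\log^{O(S)}(1/\epsilon)$, through the reduction in Lemma 6. We know of no earlier tight bound for any fixed $S\ge3$.

With signals and weights in $\{0,1\}$, the function $H_f$ is a coverage function. Chierichetti et al. [7] study sketches of such functions. Liberty, Mitzenmacher, Thaler and Ullman [17] prove bounds nearly quadratic in $1/\epsilon$ for the related itemset sketches, when $1/\epsilon$ is polynomial in the number of attributes. Our bit lower bound follows the same reconstruction method, which comes from Dinur and Nissim [9], and uses Hadamard queries as Dwork and Yekhanin [10] do. For growing $S$, our contribution is to locate the transition from both sides.

We borrow two further ideas. Removing logarithms by an uneven allocation over dyadic boxes is familiar from energy-based sparse grids [5]. The unbalanced range tree in Section 5.2 is modeled on algorithms for dominance problems in logarithmic dimension [6, 12].

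## 3 A Sketch for Few Signals

In this section $S\ge2$ is fixed, $m=S-1$, and all constants depend only on $S$. For a function $\psi$ on $[N]$, we call $\langle\psi\rangle=\sum_i\psi(i)$ its *total*.

Signals that vanish identically can be ignored, and the others can be rescaled so that $\langle f_s\rangle=1$. Then $H_f(a)\ge\max_s a_s$. By homogeneity, it suffices to achieve additive error $\epsilon$ when $\max_s a_s=1$.

### 3.1 Initial Decomposition

Inclusion–exclusion gives

$$\max_s a_sf_s=\sum_{\emptyset\ne J\subseteq[S]}(-1)^{|J|-1}\min_{s\in J}a_sf_s. \tag{1}$$

Terms containing a zero weight vanish. Write each positive weight as $a_s=2^{\xi_s-p_s}$, with $p_s\in\mathbb Z$ and $\xi_s\in[0,1)$.

The *block* $(J,p)$, where $p\in\mathbb Z^J$, is the list of signals $2^{-p_s}f_s$ for $s\in J$. Repeat one of them if necessary, so that the list has $S$ entries $u_1,\dots,u_S$. Put

$$w=\min_s u_s,\qquad \kappa_\xi=\min_s2^{\xi_s}u_s\quad(\xi\in[0,1)^S).$$

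Each remaining minimum in (1) is a function $\kappa_\xi$ of some block. Moreover,

$$0\le\kappa_\xi\le2w,\qquad \langle w\rangle\le M_p:=\min_{s\in J}2^{-p_s}\langle f_s\rangle. \tag{2}$$

We expand $\kappa_\xi$ one binary digit of $\xi$ at a time. The increment caused by a digit is small, and its support is described by only $S-1$ ratios of signals.

**Lemma 1.** *For each block there are non-negative functions on $[N]$, called atoms, arranged in families. The families are indexed by $s\in[S]$, $k\ge1$ and $\mathbf l\in\{0,\dots,k\}^{[S]\setminus\{s\}}$, and have the following properties.*

1. *The family $(s,k,\mathbf l)$ has $D=2^{m+|\mathbf l|}$ atoms, where $|\mathbf l|=\sum_t l_t$.*
2. *The sum of its atoms is at most $2^{S-k}w$ at every item.*
3. *For each $\xi$, the function $\kappa_\xi-w$ is a convergent sum that uses at most one atom from each family, with a coefficient in $[0,2]$.*

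*The coefficients and the labels of the chosen atoms depend only on $\xi$. The value of an atom at $i$ depends only on its label and on $u_1(i),\dots,u_S(i)$.*

*Proof.* All atoms are zero where $w=0$, so consider an item with $w>0$.

Let $\mathcal I_0=\{[0,\infty),[1,\infty)\}$. For $l\ge1$, let $\mathcal I_l$ consist of the half-open dyadic intervals of length $2^{-l}$ in $[-1,1)$. Then $|\mathcal I_l|=2^{l+1}$ for all $l\geq 0$. For each choice of intervals $I_t\in\mathcal I_{l_t}$, $t\ne s$, define the atom

$$\psi=\ln2\int_0^{2^{-k}}2^\tau u_s\prod_{t\ne s}\mathbf 1\big[\log_2(u_t/u_s)-\tau\in I_t\big]\,d\tau .$$

This gives property 1.

For fixed $\tau$, the product is non-zero for at most $2^m$ choices of intervals. When it is non-zero, $u_s\le2u_t$ for all $t$, and hence $u_s\le2w$. The atoms therefore sum to at most $2^Sw\,(2^{2^{-k}}-1)\le2^{S-k}w$, which is property 2.

For property 3, start at $\kappa_0=w$ and add the binary digits of $\xi$ in order of increasing $k$, and for each $k$ in order of increasing $s$. By continuity, the resulting functions converge to $\kappa_\xi$. A non-zero digit moves the argument from some $y\in[0,1)^S\cap2^{-k}\mathbb Z^S$ to $y+2^{-k}e_s$. Integrating the derivative, the increment is

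$$2^{y_s}\ln2\int_0^{2^{-k}}2^\tau u_s\prod_{t\ne s}\mathbf 1\big[\log_2(u_t/u_s)-\tau\ge y_s-y_t\big]\,d\tau .$$

Each $z=y_s-y_t$ is a multiple of $2^{-k}$ in $(-1,1)$. The half-line $[z,\infty)$ is thus the disjoint union of $[\lceil z\rceil,\infty)\in\mathcal I_0$ and at most one member of each of $\mathcal I_1,\dots,\mathcal I_k$. Expanding the product gives at most one atom for each $\mathbf l$, with coefficient $2^{y_s}\le2$. $\square$

### 3.2 Allocating the Error

Fix numbers $M\ge\eta>0$ with $\langle w\rangle\le M$, and define the real number $k_0$ by $2^{Sk_0}=M/\eta$. For the family $(s,k,\mathbf l)$, put

$$x=k-k_0,\qquad d=mk-|\mathbf l|\ge0,\qquad \omega=(1+|x|)^2(1+d)^S .$$

Define its *tolerance* $\theta$, its *capacity* $n$ and its *cost* by

$$\theta=\frac\eta\omega,\qquad n=\frac{2^{S-k}M}\theta,\qquad \mathrm{cost}=\log_2\binom{D+\lfloor n\rfloor}{D}.$$

By Lemma 1, the totals of the atoms in the family add up to at most $n\theta$. Note also that $\mathrm{cost}\ge\min(D,\lfloor n\rfloor)$.

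Families with small $k$ are cheap because they have few atoms. Families with large $k$ are cheap because they have small capacity.

**Lemma 2.** *Summed over all families, the tolerances are $O(\eta)$ and the costs are $O((M/\eta)^{1-1/S})$.*

*Proof.* For given $s$, $k$ and $d$, there are at most $(1+d)^{S-2}$ choices of $\mathbf l$. Hence $\sum 1/\omega=O(1)$, which proves the first claim.

For the second, the definitions give

$$D=2^m\,2^{mk_0}\,2^{mx-d},\qquad n=2^S\,2^{mk_0}\,2^{-x}\omega .$$

For integers $1\le u\le v$ we have $\ln\binom{u+v}{u}\le u(1+\ln(1+v/u))$. It follows that $\mathrm{cost}=O(D^\gamma n^{1-\gamma})$ for any fixed $\gamma\in(0,1)$. This also holds when $n<1$, since the cost is then zero. Thus

$$\mathrm{cost}=O\big(2^{mk_0}\,2^{(S\gamma-1)x-\gamma d}\,\omega\big).$$

Take $\gamma=1/(2S)$ when $x\ge0$, and $\gamma=3/(2S)$ when $x<0$. In both cases

$$\mathrm{cost}=O\big(2^{mk_0}\,2^{-|x|/2-d/(2S)}\,\omega\big).$$

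The exponential decay absorbs both $\omega$ and the number of choices of $\mathbf l$. The sum is therefore $O(2^{mk_0})=O((M/\eta)^{1-1/S})$. $\square$

### 3.3 Storing the Sketch

We can now either round the totals of the atoms, or reproduce them on a small set of items.

**Theorem 1.** *For fixed $S\ge2$ and $0<\epsilon<1$, both $B(S,\epsilon)$ and $K(S,\epsilon)$ are $O(\epsilon^{-1+1/S})$. The registers can be taken in the form $g_s(i)=\lambda_if_s(i)$, with $i$ ranging over a subset of $[N]$.*

*Proof.* Assume $\langle f_s\rangle=1$ and $\max_s a_s=1$, so that only blocks with $p\ge0$ occur. Let $\eta$ be a small constant multiple of $\epsilon$. Call a block *large* if $M_p>\eta$, and apply Section 3.2 to it with $M=M_p$. At most $2^S(h+1)^S$ blocks have $M_p=2^{-h}$, so

$$\sum_{\text{large blocks}}(M_p/\eta)^{1-1/S}=O(\eta^{-1+1/S}). \tag{3}$$

By (1), it suffices to recover every $\langle\kappa_\xi\rangle$ within $O(\eta)$.

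*Bits.* For a block that is not large, (2) allows the answer 0. For a large block, store $\lfloor\langle w\rangle/\eta\rfloor$, and for each of its families store the numbers $\lfloor\langle\psi\rangle/\theta\rfloor$. These are $D$ non-negative integers with sum at most $n$, so there are at most $2^{\mathrm{cost}}$ possibilities.

By Lemmas 1 and 2, the stored data determine $\langle\kappa_\xi\rangle$ within $\eta+2\sum\theta=O(\eta)$. By Lemma 2 and (3), the logarithm of the number of possible summaries is $O(\eta^{-1+1/S})$.

*Registers.* We form a list of test functions. It contains $f_1,\dots,f_S$ and the function $w$ of each large block. Next, in every large block, partition each family with $n\ge1$ into bundles:

- An atom with total at least $\theta$ is a bundle by itself.
- The other atoms are grouped greedily, and a bundle is closed as soon as its total reaches $\theta$. These bundles have totals below $2\theta$.

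All bundles except possibly one have total at least $\theta$. The family therefore has at most $\min(D,\lfloor n\rfloor+1)\le2\,\mathrm{cost}$ bundles. Add the sum of the atoms in each bundle to the list. By Lemma 2 and (3), the list has length $K=O(\eta^{-1+1/S})$.

The vector of totals of the test functions is a sum of $N$ vectors in $\mathbb R^K$, one for each item. By Carathéodory's theorem for cones, there are $\lambda_i\ge0$, at most $K$ of them non-zero, such that $\langle\lambda\phi\rangle=\langle\phi\rangle$ for every test function $\phi$.

Every atom $\psi$ of a large block then satisfies $|\langle\lambda\psi\rangle-\langle\psi\rangle|\le2\theta$. There are three cases.

- If $\psi$ is a bundle by itself, the two totals are equal.
- If $\psi$ lies in a greedy bundle, both totals lie between 0 and the total of the bundle.
- If its family has $n<1$, both totals lie between 0 and $2^{S-k}\langle w\rangle\le n\theta<\theta$.

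Lemmas 1 and 2 now give $|\langle\lambda\kappa_\xi\rangle-\langle\kappa_\xi\rangle|=O(\eta)$. For a block that is not large, both numbers lie in $[0,2\eta]$, by (2) and $\langle\lambda f_s\rangle=1$. $\square$

### 3.4 One Pass Over Aligned Signals

Call a stream *aligned* if it presents the vector $(f_1(i),\dots,f_S(i))$ once for each item $i$. We use the weighted Misra–Gries summary [3, 20]. With $r$ labeled counters and non-negative updates of total weight $U$, it deterministically estimates the weight of every label within $U/(r+1)$.

**Theorem 2.** *For fixed $S\ge2$, a deterministic one-pass algorithm on aligned streams maintains an $\epsilon$-accurate function using $O(\epsilon^{-1+1/S})$ labeled real counters. It needs no advance knowledge of $N$ or of the norms.*

*Proof.* First consider one block, with a known bound $M$ on $\langle w\rangle$ and an error parameter $\eta'\le M$. Keep $\langle w\rangle$ exactly. For each family keep $\min(D,\lfloor n\rfloor)$ counters, either one for each atom or as a Misra–Gries summary. The total of every atom is then known within its tolerance. By Lemma 2, this structure gives every $\langle\kappa_\xi\rangle$ within $O(\eta')$ using $O((M/\eta')^{1-1/S})$ counters.

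Now let $\eta$ be a small constant multiple of $\epsilon$. Maintain the running totals $\langle f_s\rangle$, which define running values $M_p$ for all blocks. When an item arrives, update these totals and then treat each block as follows.

- If $2^{-p_s}\langle f_s\rangle>1$ for some $s\in J$, discard the block permanently.
- Otherwise, if $M_p\le\eta$, do nothing.
- Otherwise, choose $h\ge0$ with $2^{-h-1}<M_p\le2^{-h}$. Feed the item to the block's structure number $h$, which has $M=2^{-h}$ and $\eta'=\eta/(h+1)^2$.

By (2), the items fed to structure $h$ respect its bound $M$. Likewise, the items skipped in the second case contribute at most $2\eta$ to any $\langle\kappa_\xi\rangle$.

A block that currently holds a structure number $h$ satisfies $2^{-h-1}<2^{-p_s}\langle f_s\rangle\le1$ for all $s\in J$. There are at most $2^S(h+1)^S$ such blocks. Summing over $h$ gives $O(\eta^{-1+1/S})$ counters.

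To answer a query, return 0 if $\max_s a_s\langle f_s\rangle=0$. Otherwise rescale the query so that this maximum is 1, and hence $H_f(a)\ge1$. None of the blocks in (1) has been discarded, because the totals only grow. Adding the answers of their structures gives error $O(\eta\sum_h(h+1)^{-2})=O(\eta)$. $\square$

## 4 Lower Bounds

### 4.1 Registers

An alternating sum of $2^S$ queries isolates the items whose $S$ values are nearly in given proportions. A sketch must then spend a register on each proportion that occurs.

**Theorem 3.** *Let $S\ge2$ and $q\ge1$ be integers with $9(2q)^S\epsilon\le1$. Then $K(S,\epsilon)\ge q^{S-1}$.*

*Proof.* Put $\rho=2^{1/q}$ and $\sigma=\sqrt\rho$. For $y\in[0,\infty)^S$ we have

$$\sum_{J\subseteq[S]}(-1)^{|J|+1}\max_s\sigma^{\mathbf 1[s\in J]}y_s=\big(\sigma\min_s y_s-\max_s y_s\big)_+ . \tag{4}$$

To see this, write each maximum as $\max_s z_s=\int_0^\infty(1-\prod_s\mathbf 1[z_s\le t])\,dt$. The left side becomes $\int_0^\infty\prod_s\mathbf 1[y_s\le t<\sigma y_s]\,dt$.

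Take the items $v\in[q]^{S-1}$, with $f_s(v)=\rho^{v_s}$ for $s<S$ and $f_S(v)=1$. For any family $g$, let $\Lambda_v(g)$ be the sum, with the signs in (4), of the values of $H_g$ at the weights $a_s=\sigma^{\mathbf 1[s\in J]}/f_s(v)$. By (4), every item contributes a non-negative amount to $\Lambda_v(f)$, and item $v$ contributes $\sigma-1$. Thus

$$\Lambda_v(f)\ge\sigma-1>1/(3q).$$

Let $H_g$ be $\epsilon$-accurate for $f$. By (4), register $j$ contributes to $\Lambda_v(g)$ only if all $g_s(j)$ are positive and

$$\rho^{v_s-1/2}<g_s(j)/g_S(j)<\rho^{v_s+1/2}\qquad(s<S).$$

These conditions determine $v$. So if $g$ has fewer than $q^{S-1}$ registers, then $\Lambda_v(g)=0$ for some $v$.

At each of the $2^S$ queries involved, $H_f\le3q^{S-1}$. Accuracy then requires $2^S\cdot3q^{S-1}\epsilon>1/(3q)$, contrary to the hypothesis. $\square$

### 4.2 Bits

The next construction combines a grid with a Hadamard matrix. The grid alone is tight for fixed $S$, and the Hadamard part is used in Section 5.

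**Theorem 4.** *Let $q\ge2$, $m\ge0$, $k\ge0$ and $G\ge1$ be integers, and let $b$ be a power of two. Put $r=m+2bk$ and $n=q^mb^k$. Suppose that $n\ge500$, $Gr<S$ and*

$$\epsilon\le\tfrac1{500}\,2^{-m-k}q^{-m-1}b^{-k/2}. \tag{5}$$

*Then $B(S,\epsilon)\ge(S-Gr)Gn/10$.*

*Proof.* We first define a set system, and then encode it by signals.

Let $U=[q]^m\times[b]^k$, and let $A$ be a $b\times b$ Hadamard matrix. Give each $(v,u)\in U$ a list of $r$ *levels* in $[q]$. The first $m$ levels are $v_1,\dots,v_m$. For each $(l,y,\sigma)\in[k]\times[b]\times\{\pm1\}$ there is one further level, equal to 1 if $A_{y,u_l}=\sigma$ and to 2 otherwise. A *range* is a subset of $U$ obtained by imposing an upper bound from $\{0,\dots,q\}$ on each level. The empty set is a range.

We claim that if $z\in\{0,\pm1\}^U$ has at least $n/8$ non-zero entries, then its sum $z(R)$ over some range $R$ satisfies

$$|z(R)|\ge\Delta:=2^{-m-k}\sqrt{b^k/8}. \tag{6}$$

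Indeed, some slice $\{v=v^*\}$ contains at least $b^k/8$ non-zero entries. The rows of $A^{\otimes k}$ are orthogonal. Hence, for some $y\in[b]^k$, the inner product of $z$ with

$$\mathbf 1[v=v^*]\prod_lA_{y_l,u_l}$$

has absolute value at least $\sqrt{b^k/8}$. This function is a product of $m+k$ factors, each a difference of two range indicators. Since ranges are closed under intersection, it is a signed sum of $2^{m+k}$ range indicators. This proves (6).

The signals live on $[G]\times U$, so $N=Gn$. Put $\rho=2^{1/q}$. For each of the $G$ copies of $U$ and each of the $r$ levels, there is a *public* signal. It equals $\rho^{\text{level}}$ on that copy and 0 elsewhere.

Each of the other $S-Gr$ signals is *secret*. It is chosen freely from a code $\mathcal C\subseteq\{0,1\}^N$ with constant weight $\lfloor N/2\rfloor$ and minimum distance at least $N/4$. Greedy selection gives

$$|\mathcal C|\ge\frac{2^N}{(N+1)2^{0.812N}}\ge2^{N/10}.$$

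All instances have the same list of norms, so one common rescaling normalizes them. It remains to show that no function is $\epsilon$-accurate for two instances.

Choose one range in each copy, and let $R$ be their union. Give each public signal the weight $\rho^{-t}$, where $t$ is the corresponding upper bound. The weighted maximum of the public signals is then at most 1 on $R$, and lies in $[\rho,2]$ outside $R$.

Give one secret signal $x$ the weight 1 or $\rho$, and give the other secret signals weight 0. The two resulting values of $H_f$ are at most $2N$, and they differ by exactly $(\rho-1)x(R)$.

Suppose that two instances share an accurate function and have secret signals $x\ne x'$ in the same position. Their values of $H_f$ differ by at most $4\epsilon N$ at each of these queries. So $z=x-x'$ satisfies

$$(\rho-1)|z(R)|\le8\epsilon N\qquad\text{for every such }R.$$

Since $z$ has at least $N/4$ non-zero entries, at least $G/7$ copies contain $n/8$ or more of them. In at least $G/14$ copies, (6) holds with the same sign. Use those ranges, and the empty range elsewhere. Then $|z(R)|\ge G\Delta/14$. As $\rho-1\ge(\ln2)/q$, we obtain $\epsilon\ge\Delta\ln2/(112qn)$, which contradicts (5). $\square$

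The same bound, less one bit, holds for randomized summaries that are $\epsilon$-accurate with probability $2/3$. It suffices to fix the random choices so that two thirds of the instances succeed.

### 4.3 Norms, Distances and Max-Stable Laws

**Corollary 1.** *For fixed $S\ge2$ and $\epsilon\to0$, both $K(S,\epsilon)$ and $B(S,\epsilon)$ are $\Theta(\epsilon^{-1+1/S})$.*

*Proof.* The upper bounds are Theorem 1. For the lower bounds, take the largest admissible $q$ in Theorem 3, and in Theorem 4 with $m=S-1$, $k=0$ and $G=1$. In both cases $q=\Theta(\epsilon^{-1/S})$. $\square$

The distance considered in [25] satisfies

$$\|f_a^\alpha-f_{a'}^\alpha\|_{\ell_1}=2H_f(a\vee a')-H_f(a)-H_f(a'),$$

where $\vee$ is the coordinatewise maximum. The sketch of Theorem 1 therefore gives all these distances within $4\epsilon\|f_a\vee f_{a'}\|_{\ell_\alpha}^\alpha$.

There is also a probabilistic form of Corollary 1. A *max-linear model with $K$ factors* is a random vector $Y_s=\max_{j\le K}g_s(j)Z_j$, where $g\ge0$ and the $Z_j$ are independent standard $\alpha$-Fréchet variables.

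**Corollary 2.** *Fix $S\ge2$. Every $S$-variate max-stable law with standard $\alpha$-Fréchet margins is within $O(K^{-S/(S-1)})$ of a max-linear model with $K$ factors, in the uniform distance between distribution functions. This order is optimal in the worst case.*

*Proof.* Take $\alpha=1$. The model has distribution function $\exp(-H_g(1/x))$. By the spectral representation [23, Chapter 5], the given law has the same form with $H(a)=\int\max_s a_sw_s\,d\mu(w)$, for a finite measure $\mu$ on the simplex. Discretizing $\mu$ approximates $H$ by some $H_f$ to any relative accuracy. The upper bound then follows from Theorem 1, since $|e^{-t}-e^{-(1+\zeta)t}|\le|\zeta|$ for $t\ge0$ and $|\zeta|\le1/2$.

Conversely, suppose that $\exp(-H_f)$ and $\exp(-H_g)$ differ by at most a small $\delta$. Scaling $a$ so that $H_f(a)=1$ shows that $H_g$ is $O(\delta)$-accurate for $f$. The lower bound follows from Corollary 1. $\square$

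## 5 Many Signals

We now let $S$ depend on $\epsilon$. Constants in this section are absolute, $\epsilon$ is sufficiently small, and $L=\ln(1/\epsilon)$.

An *orthant* is a set $\{x\in\mathbb R^S:x\le t\}$, where coordinates of $t$ may be infinite. Orthants have VC dimension $S$. We use the following sampling theorem [16]. For any probability measure on $\mathbb R^S$, a sample of $CS/\delta^2$ independent points estimates the measures of all orthants within $\delta$, with probability at least $0.9$. Here $C$ is an absolute constant.

### 5.1 Two Bounds on the Number of Bits

**Lemma 3.** *With probability at least $0.9$, the max-stable sketch with $O(S/\epsilon^2)$ registers and the median estimator is $\epsilon$-accurate. Rounding its registers gives $B(S,\epsilon)=O(S^2\epsilon^{-2}L)$.*

*Proof.* The vectors $(E_j(f_s))_s$ are independent and identically distributed over $j$. The event $E_j(f_a)\le t$ says that this vector lies in an orthant, and it has probability $\exp(-H_f(a)/t)$.

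Apply the sampling theorem with $\delta=\epsilon/20$. For every $a$ with $H_f(a)>0$, the median $\hat t$ of the values $E_j(f_a)$ then satisfies $|\exp(-H_f(a)/\hat t)-1/2|\le\epsilon/20$. Hence $\hat t\ln2$ is within a factor $1\pm\epsilon/2$ of $H_f(a)$.

For signals of unit norm, round each $E_j(f_s)$ down to a multiple of $\epsilon/2$. This changes $\hat t$ by at most $(\epsilon/2)\max_s a_s\le\epsilon H_f(a)/2$. Each $E_j(f_s)$ is standard Fréchet, so a prefix code of logarithmic length stores its rounded value in $O(L)$ expected bits. Markov's inequality gives an accurate outcome of the stated length. $\square$

**Lemma 4.** $B(S,2\epsilon)\le S\,K(S,\epsilon)\log_2(e+2e/\epsilon)$.

*Proof.* Let $H_g$ be $\epsilon$-accurate with $K$ registers, for signals of unit norm. Then $\langle g_s\rangle\le2$. Round all entries of $g$ down to multiples of $\epsilon/K$. This changes $H_g(a)$ by at most $\epsilon\max_s a_s\le\epsilon H_f(a)$. Each rounded $g_s$ has at most $\binom{K+\lfloor2K/\epsilon\rfloor}{K}\le(e+2e/\epsilon)^K$ possible values. $\square$

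### 5.2 Orthants in Logarithmic Dimension

Let $W(n)$ be the least number with the following property. For any $n'\le n$ points of $\mathbb R^S$, with repetitions allowed, some subspace of $\mathbb R^{n'}$ of dimension at most $n'/32$ lies within squared Euclidean distance $W(n)$ of the indicator vector of every orthant.

**Lemma 5.** *Put $\Gamma=\binom{S+\lfloor\log_2n\rfloor}{S}$. Then $W(n)\le64\Gamma^2$. Also, for every integer $1\le u\le S$,*

$$W(n)\le\max\big\{32(4eS/u)^u,\ n\,e^{-u^2/(8S)}\big\}.$$

*Proof.* Represent the points by the unit intervals of $\Omega=[0,n')$. For each $s$, order $\Omega$ by the $s$-th coordinate, breaking ties by position. An orthant becomes a set $R=R_1\cap\dots\cap R_S$, where $R_s$ is an initial segment in the $s$-th order.

To a set $P\subseteq\Omega$ associate the vector of the lengths of its intersections with the unit intervals. The squared norm of this vector is at most the length $|P|$.

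Fix $\beta\in(0,1/2]$. Build a tree with nodes $(P,s)$ and root $(\Omega,1)$. Nodes with $s=S+1$ are *terminal*. At any other node, split $P$ in the $s$-th order into an initial part $P^-$ of length $(1-\beta)|P|$ and the rest, $P^+$. The three children are $(P^-,s+1)$, $(P^+,s)$ and $(P^-,s)$. Call the step to the first child an *advance*.

A query $R$ starts at the root. At a visited non-terminal node $(P,s)$ there are two cases.

- If $P^-\subseteq R_s$, the query visits $(P^-,s+1)$ and $(P^+,s)$.
- Otherwise $P^+\cap R_s=\emptyset$, and the query visits only $(P^-,s)$.

Every visited node $(P,s)$ satisfies $P\subseteq R_1\cap\dots\cap R_{s-1}$.

Cut the tree at depth $T$, and call the visited non-terminal nodes at that depth *unfinished*. Then $R$ is the disjoint union of the visited terminal sets and a subset of the unfinished sets. Let $V$ be spanned by the vectors of all terminal sets of depth at most $T$. The squared distance from the indicator of $R$ to $V$ is at most the total unfinished length. A terminal node is determined by the positions of its $S$ advances and the types of its other steps, so

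$$\dim V\le\tbinom TS2^{T-S}. \tag{7}$$

*First bound.* If $n'<32\Gamma$, the zero subspace suffices. Otherwise take $\beta=1/2$ and $T=\lfloor\log_2(n'/(32\Gamma))\rfloor$. By (7), $\dim V\le n'/32$. A visited node has at most one visited child that is not an advance. So there are at most $\sum_{j<S}\binom Tj\le\Gamma$ unfinished nodes. Each has length $n'2^{-T}\le64\Gamma$.

*Second bound.* If $n'<32(4eS/u)^u$, the zero subspace suffices. Otherwise take $\beta=u/(4S)$ and $T=S+u$. By (7), $\dim V\le(4eS/u)^u\le n'/32$. Put

$$y=\frac{1-2\beta}{(1-\beta)^2}<1,\qquad z=\frac1{1-\beta}>1 .$$

Give a node reached by $j$ advances and $j'$ other steps the potential $|P|y^jz^{j'}$. We have $(1-\beta)y+\beta z=1$ and $(1-\beta)z=1$. Thus, in both cases of the query, the potentials of the visited children add up to that of their parent.

Unfinished nodes have $j<S$ and $j'>u$. Since $\beta\le1/4$, we also have $1/y=1+\beta^2/(1-2\beta)\le e^{2\beta^2}$. The total unfinished length is therefore at most

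$$n'y^{-S}z^{-u}\le n'e^{2\beta^2S-\beta u}=n'e^{-u^2/(8S)}.\qquad\square$$

We turn these bounds into sketches by the standard halving method. We use the partial coloring theorem of Lovett and Meka [18], with its rounding parameter sent to zero by compactness. It states the following. Let $v_j\in\mathbb R^n$ be finitely many vectors, let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$, and let $x_0\in[-1,1]^n$. Then some $x\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|(x-x_0)\cdot v_j|\le c_j\|v_j\|_2$ for all $j$.

**Lemma 6.** *Let $S\le L^2$, $n_0=L^7/\epsilon^2$ and $K_0\ge1$. Suppose that $\sqrt{W(n)}\le\epsilon n/L^6$ for all integers $n$ with $K_0<n\le n_0$. Then $K(S,\epsilon)\le K_0$.*

*Proof.* First we color any set of at most $n\le n_0$ points. Start from the zero vector, and repeatedly apply partial coloring to the points whose value is not yet $\pm1$. Use $c_j=0$ for a basis of the subspace in the definition of $W$. Use $c_j=4\sqrt{\ln(32(n+1)^S)}$ for the residuals of the at most $(n+1)^S$ orthant indicators. After $O(L)$ rounds, every point has a sign, and every orthant has signed sum $O(L^{3/2}\sqrt{SW(n)})$.

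Now assume $\langle f_s\rangle=1$. For each item with $\mu_i=\max_sf_s(i)>0$, place mass $\mu_i$ at the point $(f_s(i)/\mu_i)_s\in[0,1]^S$. The resulting measure $\mu$ has total mass $\bar\mu\le S$. When $\max_s a_s=1$,

$$H_f(a)=\int_0^1\mu\{x:\max_s a_sx_s>t\}\,dt .$$

The set in the integral is the complement of an orthant, and the whole space is an orthant. Hence any measure on at most $K_0$ of these points that is within $\epsilon/2$ of $\mu$ on all orthants gives the required sketch.

By the sampling theorem, there is a measure within $\epsilon/4$ of $\mu$ that consists of $n$ points of mass $\bar\mu/n$, where $n\in(n_0/2,n_0]$ is a power of two. While $n>K_0$, color the points, keep the smaller color class, double its masses, and halve $n$. Each step adds error

$$O\big(S^{3/2}L^{3/2}\sqrt{W(n)}/n\big)=O(\epsilon L^{-3/2}).$$

There are $O(L)$ steps, so the added error is below $\epsilon/4$. $\square$

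### 5.3 The Transition

**Theorem 5.** *Let $\epsilon\to0$ and $S=S(\epsilon)\to\infty$.*

*(a) If $S/L\to0$, then $K(S,\epsilon)$ and $B(S,\epsilon)$ are both $\epsilon^{-1+o(1)}$.*

*(b) If $S/L\to c\in(0,\infty)$, then both lie between $\epsilon^{-\gamma_-+o(1)}$ and $\epsilon^{-\gamma_+-o(1)}$. Here, with $\bar c=\max(c,1)$,*

$$\gamma_-=1+\frac{\min(c,1)}{60},\qquad \gamma_+=\min\Big\{1+c\ln\Big(e+\frac{3e}c\Big),\ 2-\frac1{288\,\bar c\ln^2(e\bar c)}\Big\}.$$

*For $c\ge8$, one may also take $\gamma_-=2-4/\log_2c$.*

*(c) If $S/L\to\infty$, then $B(S,\epsilon)=S^2\epsilon^{-2+o(1)}$ and $K(S,\epsilon)\ge S\epsilon^{-2+o(1)}$.*

*Proof.* Changing $\epsilon$ by a factor of two does not change the limit of $S/L$. By Lemmas 3 and 4, it therefore suffices to bound $K$ from above in (a) and (b), and to bound $B$ from below in all three cases.

*Upper bounds.* For $n\le n_0$ we have $\log_2n\le3L$, so $\Gamma\le(e+3eL/S)^S$. Lemma 6 and the first bound of Lemma 5 give

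$$K(S,\epsilon)\le8L^6\epsilon^{-1}(e+3eL/S)^S.$$

This proves the upper bound in (a) and gives the first term of $\gamma_+$.

For the second term we may assume $c\ge1$, because $K$ is non-decreasing in $S$. Put $\lambda=1/(6\ln(ec))$, $u=\lfloor\lambda L\rfloor$ and $\gamma=\lambda^2/(8c)$. Since $\lambda\ln(4ec/\lambda)\le0.7$, the second bound of Lemma 5 gives

$$W(n)\le\max\{\epsilon^{-1},\ n\epsilon^{\gamma-o(1)}\}.$$

Lemma 6 then applies with $K_0=\epsilon^{-2+\gamma-o(1)}$.

*Lower bounds near exponent 1.* Apply Theorem 4 with $G=1$ and $b=16$. In (a), take $m=S-1$ and $k=0$. In (b), take $m=\lfloor\sqrt L\rfloor$ and $k=\lfloor\min(c,1)L/40\rfloor$. In both cases $r<S$, $m\to\infty$ and $m=o(L)$.

The largest $q$ allowed by (5) tends to infinity and satisfies $q^m=8^{-k}\epsilon^{-1+o(1)}$. Hence $n=2^k\epsilon^{-1+o(1)}$. This proves the lower bound in (a). It also gives the first value of $\gamma_-$, since $(\ln2)/40>1/60$.

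*Lower bounds near exponent 2.* Take $m=0$, $q=2$ and a power of two $b$ with $4\le b\le L$. Let $k$ be the largest integer with $(2\sqrt b)^k\le1/(1000\epsilon)$. Then (5) holds, and

$$r\le\frac{2bL}{\ln4},\qquad n=\epsilon^{-2+4/(2+\log_2b)+o(1)} .$$

In (b) with $c\ge8$, let $b$ be the largest power of two not exceeding $c/2$, and let $G=1$. Then $r<S$ and $2+\log_2b>\log_2c$, which gives the second value of $\gamma_-$.

In (c), let $b$ be the largest power of two not exceeding $\min(S/(4L),L)$. Then $b\to\infty$ and $r\le\min(S/2,2L^2)$. With $G=\lfloor S/(2r)\rfloor$, Theorem 4 gives

$$B(S,\epsilon)\ge\frac{S^2n}{80r}=S^2\epsilon^{-2+o(1)}.\qquad\square$$

## 6 Conclusion

For a fixed number of signals, all weighted dominance norms can be kept in $\Theta(\epsilon^{-1+1/S})$ registers, which is less than the square root of the number used by the max-stable sketch. The saving requires a summary that depends on the data, and it is available in one pass when the stream is aligned. Some polynomial saving remains as long as $S=O(\log1/\epsilon)$. Beyond that range, the rounded max-stable sketch is optimal among all summaries up to a factor $\epsilon^{-o(1)}$. The exact exponent when $S$ is proportional to $\log(1/\epsilon)$ remains open.
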